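# Sharp Sample Complexity of the Generalized Dantzig Selector for Sparse Piecewise Polynomial Images under Matérn-Type Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Dantzig selector of Liao, Sun, Hao and Zhang estimates a coefficient image by minimizing a weighted sum of the $\ell_1$ norms of its pixels and of its finite differences. We determine how many observations it needs. We consider images on a $q$-dimensional grid of $p$ pixels, with at most $a$ nonzero pixels and $k$ nonzero differences of order $d$, where $a^{1-1/q}\le k\le a$ and $k$ exceeds a constant. The predictors are Gaussian with a Matérn-type covariance of index $\alpha>q/2$. For every choice of weights, we find the worst-case sample size for exact noiseless recovery up to constant factors. Equal weights are best and require
$$n_*=k\,(a/k)^{1-\frac{q}{2(\alpha+d)}}+k\,(p/k)^{1-\frac{q}{2\alpha}}$$
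observations. This can be polynomially fewer than either penalty requires alone. Moreover, no penalty that sums a convex function over patches of fixed size improves on this order. With noise and $n\gtrsim n_*$, the Lasso-type version has squared prediction error $O(\sigma^2n_*/n)$, which is optimal among such penalties in the small-noise limit. For independent pixels and $2d>q$, the threshold is $k(a/k)^{1-q/(2d)}\log(ep/a)$.

# 1 INTRODUCTION

Scalar-on-image regression relates a response to a predictor observed over a spatial domain, such as a brain scan or a map of sea surface temperature. After centering and discretizing on $p$ pixels, the model is
$$y_i=\langle x_i,\eta^*\rangle+\sigma z_i,\qquad i=1,\dots,n. \tag{1}$$
The coefficient image $\eta^*$ is expected to vanish on much of the domain and to be smooth elsewhere. Liao et al. (2025) encode both properties in one linear program, the generalized Dantzig selector (GDS). Related combinations underlie the fused lasso (Tibshirani et al., 2005) and locally sparse functional regression (James et al., 2009; Lin et al., 2017).

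The premise of these methods is that two penalties do better than one. This raises three questions. How many observations does the combination save? How should the penalties be weighted? Would another convex penalty of the same kind save more?

The error bounds of Liao et al. (2025) do not answer them. Those bounds involve the sum of the numbers of nonzero pixels and nonzero differences, and restricted eigenvalues that are not evaluated for any model of image predictors. Evaluating them is a real difficulty, because the condition number of the covariance of a continuous random field diverges as the grid is refined. Such fields are excluded by the bounded eigenvalue assumption of Kang et al. (2018), for example.

Existing sample size results mostly concern uncorrelated designs and a single penalty. For first differences, about $k$ Gaussian measurements suffice in two or more dimensions, up to logarithms (Needell and Ward, 2013). In one dimension, about $\sqrt{kp}$ are needed in the worst case (Cai and Xu, 2015), and fewer if the jumps are well separated (Genzel et al., 2022). Higher-order differences along the axes have been studied for denoising (Sadhanala et al., 2021). For sums of norms, Oymak et al. (2015) gave a general lower bound. It shows, for sparse low-rank matrices, that combining norms gains nothing in order over the better one.

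We answer the three questions for Gaussian predictors with Matérn-type covariance, in the worst case over sparse piecewise polynomial images.

- Theorem 1 gives the sample size for exact noiseless recovery, for every weight and with no logarithmic gap, together with error bounds under noise. The saving over both single penalties can be a power of $p$. The best weight does not depend on the sparsity levels or on the covariance.
- Theorem 2 shows that this sample size is optimal in order among all local convex penalties. This class includes isotropic total variation, Hessian penalties, the elastic net and overlapping group penalties on patches.
- Theorem 3 gives the sharp threshold for independent pixels, when the difference order exceeds half the dimension.

The closest work on ill-conditioned designs is that of Kelner et al. (2021), who showed that the Lasso can fail on random walk designs and that wavelet preconditioning repairs it. Following their idea, Proposition 1 shows that a nonlocal convex penalty escapes our lower bound. The lower bound therefore measures the cost of locality, and is not a limit on all estimators.

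Section 2 sets out the model and estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

# 2 METHODOLOGY

## 2.1 Notations

Let $\mathcal I=\{1,\dots,m\}^q$ and $p=m^q$. Planar images have $q=2$. For $h\in\mathbb R^{\mathcal I}$, let $D_i^eh$ be the vector of unscaled $e$th differences along axis $i$, over all stencils contained in $\mathcal I$. Fix $d\ge1$, and let $Dh$ stack $D_1^dh,\dots,D_q^dh$.

We write $\|\cdot\|_0$ for the number of nonzero entries, and $\|y\|_n^2=\|y\|_2^2/n$ for $y\in\mathbb R^n$. Extend $h$ by zero to $\mathbb Z^q$ and let $\hat h$ be its Fourier transform. For real $\gamma$, put
$$\|h\|_{(\gamma)}^2=(2\pi)^{-q}\int_{[-\pi,\pi]^q}|\hat h(\xi)|^2\,(m^{-2}+|\xi|^2)^{\gamma}\,d\xi .$$

## 2.2 Sparse and Smooth Images

We use the pixel basis and consider the class
$$\mathcal B(a,k)=\{\eta\in\mathbb R^{\mathcal I}:\ \|\eta\|_0\le a,\ \|D\eta\|_0\le k\}.$$
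A typical member equals a polynomial of degree less than $d$ on each of several regions and is zero elsewhere. Then $a$ bounds the total area of the regions, and $k$ is of the order of their total perimeter.

## 2.3 The Generalized Dantzig Selector

For weights $\omega=(\omega_0,\omega_1)\in[0,1]^2$ with $\max(\omega_0,\omega_1)=1$, define
$$J_\omega(\eta)=\omega_0\|\eta\|_1+\omega_1\|D\eta\|_1 .$$
Let $X$ have rows $x_i^\top$. Let $N$ be the diagonal matrix of the $n$-norms of its columns, with largest entry $N_{\max}$. The GDS solves
$$\min_\eta J_\omega(\eta)\quad\text{subject to}\quad \Big\|\frac1nN^{-1}X^\top(y-X\eta)\Big\|_\infty\le\lambda. \tag{2}$$
For $q=2$, this is the estimator in equations (6) and (8) of Liao et al. (2025), with $d_1=d_2=d$ and grid length $1/m$. Their weight is $w=m^d\omega_0/\omega_1$.

In the *noiseless problem* we have $\sigma=\lambda=0$, and the constraint reads $X\eta=X\eta^*$. We also study the Lasso-type version
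$$\min_\eta\ \tfrac12\|y-X\eta\|_n^2+\lambda J_\omega(\eta). \tag{3}$$

# 3 THEORETICAL ANALYSIS

## 3.1 Preliminaries

Let $\Sigma$ be the covariance of the predictors, and put $\|h\|_\Sigma^2=h^\top\Sigma h$. We measure error by the larger of the in-sample and out-of-sample prediction errors,
$$\mathcal E(\eta)=\max\{\|X(\eta-\eta^*)\|_n,\ \|\eta-\eta^*\|_\Sigma\}.$$

**Definition 1** (Local convex penalty). Fix an integer $b\ge d+1$ and let $B=\{0,\dots,b-1\}^q$. A *local convex penalty* is a function
$$J(\eta)=\sum_{t:\ t+B\subset\mathcal I}\rho(\eta|_{t+B})+J_\partial(\eta).$$
Here $\rho:\mathbb R^B\to[0,\infty)$ is convex, $\rho(0)=0$, and $\rho$ does not vanish on any neighborhood of $0$. The term $J_\partial$ is any real function of the pixels within distance $b$ of the border of $\mathcal I$.

Every $J_\omega$ is of this form. The definition allows mixed differences, arbitrary weights, and penalties that are not homogeneous.

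We use the following assumptions.

**(A1)** The vectors $x_i\sim\mathcal N(0,\Sigma)$ and the errors $z_i\sim\mathcal N(0,1)$ are all independent.

**(A2)** For some $\alpha\ge0$ and $\kappa\ge1$, we have $\kappa^{-1}\|h\|_{(-\alpha)}\le\|h\|_\Sigma\le\kappa\|h\|_{(-\alpha)}$ for all $h$.

**(A3)** $\max\{k_0,\ a^{1-1/q}\}\le k\le a\le p$.

Throughout, $c$, $C$, $C_0,C_1,\dots$ and the sufficiently large $k_0$ are positive constants depending only on $q,d,\alpha,\kappa,b$. For statements about $J_\omega$ we take $b=d+1$. In a statement with sample size threshold $\nu$, *with high probability* means with probability at least $1-Ce^{-c\nu}$.

Assumption (A2) does not require stationarity. A Matérn field of smoothness $\alpha-q/2>0$, sampled at spacing $1/m$, has spectral density comparable to a multiple of
$$\sum_{j\in\mathbb Z^q}(m^{-2}+|\xi+2\pi j|^2)^{-\alpha}.$$
It therefore satisfies (A2) after multiplication by a scalar, which can be absorbed into $\eta^*$. The exponential covariance in the plane has $\alpha=3/2$. The inequalities in (A3) express the usual relation between area and perimeter.

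## 3.2 Sharp Sample Complexity

For $\alpha>q/2$, put
$$\theta_0=\frac q{2\alpha},\qquad \theta_1=\frac{q}{2(\alpha+d)},$$
so that $0<\theta_1<\theta_0<1$. With the convention $k/0=\infty$, define
$$n_\omega=\min\Big\{a,\ \Big(\frac k{\omega_1^2}\Big)^{\theta_1}a^{1-\theta_1}\Big\}+\min\Big\{\Big(\frac k{\omega_0^2}\Big)^{\theta_0}p^{1-\theta_0},\ \Big(\frac k{\omega_1^2}\Big)^{\theta_1}p^{1-\theta_1}\Big\}. \tag{4}$$

**Theorem 1.** *Assume (A1)–(A3) with $\alpha>q/2$, and fix $\omega$.*

*(a) If $n\ge Cn_\omega$, then with high probability the following hold simultaneously for all $\eta^*\in\mathcal B(a,k)$.*

- *The noiseless problem has the unique solution $\eta^*$.*
- *If $\omega_0>0$ and $\eta^*$ is feasible for (2), then every solution $\hat\eta$ of (2) satisfies*
$$\mathcal E(\hat\eta)\le C\lambda N_{\max}\big(\sqrt a+\sqrt k/\omega_0\big). \tag{5}$$
- *If $\sigma>0$ and $\lambda=C_0\sigma\sqrt{n_\omega/(nk)}$, then every solution $\hat\eta$ of (3) satisfies*
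$$\mathcal E(\hat\eta)^2\le C\sigma^2n_\omega/n. \tag{6}$$

*(b) There is a fixed $\eta^*\in\mathcal B(a,k)$ such that, if $n\le cn_\omega$, then with high probability $\eta^*$ does not solve the noiseless problem.*

The first term of (4) is the cost of determining $\eta^*$ on its support. The second is the cost of excluding spurious signal on the zero region. Both are nonincreasing in each weight, so $n_\omega$ is smallest at $\omega=(1,1)$, where it equals
$$n_*=k^{\theta_1}a^{1-\theta_1}+k^{\theta_0}p^{1-\theta_0}. \tag{7}$$

*Remark* (The gain from combining the penalties). The table gives three cases of (4). The example is a planar image with exponential covariance and $d=1$. It has $a=m^{3/2}$ and $k=m^{3/4}$, as for an active region of diameter about $m^{3/4}$.

| Penalty | Order of the sample size | Example |
|---|---|---|
| Sparsity only | $a+k^{\theta_0}p^{1-\theta_0}$ | $m^{3/2}$ |
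| Smoothness only | $k^{\theta_1}p^{1-\theta_1}$ | $m^{3/2}$ |
| Both, equal weights | $k^{\theta_1}a^{1-\theta_1}+k^{\theta_0}p^{1-\theta_0}$ | $m^{6/5}$ |

The combination beats both single penalties by an unbounded factor exactly when $k^{\theta_0}p^{1-\theta_0}\ll a\ll p$. In this range, it succeeds with fewer observations than there are nonzero pixels.

*Remark* (On the weight). In the units of Liao et al. (2025), equal weights mean $w=m^d$. Their discussion of the error bound uses $w=\sqrt L\asymp m$, where $L$ is the number of rows of their penalty matrix $A$. For $d\ge2$, that choice gives $\omega_0\le Cp^{-1/2}$. By (4), its sample complexity has the same order as that of the smoothness penalty alone.

*Remark* (On restricted eigenvalues). Conditions (A4)–(A6) of Liao et al. (2025) concern $XA^+$ acting on $\mathbb R^L$. Each difference row of $A$ is a combination of $d+1$ identity rows, so $\ker A^+=\ker A^\top$ contains a vector with $d+2$ nonzero entries. Those conditions therefore fail once the sparsity level reaches $d+2$, although the proofs there use only vectors in the range of $A$. For equal weights, (5) gives a bound of the intended form under an explicit sample size condition. Their Lemma 1 shows that $\eta^*$ is feasible with probability at least $1-1/p$ when $\lambda=2\sigma\sqrt{\log p/n}$.

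## 3.3 Optimality among Local Convex Penalties

**Theorem 2.** *Assume (A1)–(A3) with $\alpha>q/2$. Let $J_1,\dots,J_M$ be local convex penalties, with $M\le cn_*$. There is a fixed $\eta^*\in\mathcal B(a,k)$ with the following properties.*

*(a) If $n\le cn_*$, then with high probability there is an $\eta$ with $X\eta=X\eta^*$ and $J_i(\eta)<J_i(\eta^*)$ for every $i$.*

*(b) If $n\ge n_*$, then with high probability there is a $\sigma_0>0$, depending on $(X,z)$ and the penalties, such that the following holds. For all $0<\sigma\le\sigma_0$ and all $\lambda_1,\dots,\lambda_M\ge0$, every minimizer $\hat\eta$ of $\frac12\|y-X\eta\|_n^2+\sum_i\lambda_iJ_i(\eta)$ satisfies*
$$\mathcal E(\hat\eta)^2\ge c\sigma^2n_*/n .$$

The constants $c,C$ depend on the penalties only through the patch width $b$. Both conclusions cover mixing weights chosen from the data. Thus the equal-weight GDS penalty is optimal in order within this class, both for sample size and for sensitivity to small noise.

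## 3.4 Independent Pixels and Nonlocal Penalties

**Theorem 3.** *Assume (A1) and (A3), with $\Sigma=I$ and $2d>q$. Put*
$$n_1=k^{q/(2d)}a^{1-q/(2d)},\qquad n_0=n_1\log(ep/a).$$

*(a) For $\omega=(\sqrt{k/a},1)$, Theorem 1(a) holds with $n_0$ in place of $n_\omega$.*

*(b) There is a fixed $\eta^*\in\mathcal B(a,k)$ such that, if $n\le cn_0$, then with high probability $\eta^*$ fails to solve the noiseless problem for all $\omega$ simultaneously.*

*(c) Theorem 2 holds with $n_1$ in place of $n_*$.*

At $k=a$, this is the classical threshold $a\log(ep/a)$. For the one-dimensional fused lasso it is $\sqrt{ka}\,\log(ep/a)$, which at $a=p$ has the order $\sqrt{kp}$ of the lower bound of Cai and Xu (2015).

**Proposition 1.** *Assume (A1)–(A3). There is an explicit matrix $A_{\rm ms}$ of differences at all dyadic scales, depending only on $m,q,d,\alpha$, with the following property. If $n\ge Ck\log^3p$, then with probability at least $1-2e^{-cn}$, every $\eta^*\in\mathcal B(a,k)$ is the unique minimizer of $\|A_{\rm ms}\eta\|_1$ subject to $X\eta=X\eta^*$.*

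# 4 DISCUSSION

For Matérn-type Gaussian predictors, the results support the design of the GDS penalty. Its two parts can together save a polynomial factor, their relative weight needs no tuning, and no other local convex penalty has a better worst-case order. Within translation-invariant convex penalties of this patch form, further gains require patches that grow with the resolution.

The results have several limits.

- The lower bounds are worst-case and use images with small oscillating features. Particular images may be easier.
- We assume exact membership in $\mathcal B(a,k)$ and the same difference order along all axes.
- We do not determine the threshold for $0<\alpha\le q/2$.
- The sharp noise rate concerns the Lasso-type estimator, whose $\lambda$ depends on $\sigma$ and the class parameters. We do not claim that (5) is sharp, and we do not treat support recovery under noise.

# SUPPLEMENTARY MATERIAL

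# S1 PROOFS

Lemmas 1–3 give the upper bounds through the Gaussian width method of Gordon (1988) and Chandrasekaran et al. (2012). Lemmas 4–6 give the lower bounds. The upper bounds are proved for two cases at once.

- *Case M* is the setting of Theorem 1, with $\nu=n_\omega$.
- *Case W* is the setting of Theorem 3(a), with $\alpha=0$ and $\nu=n_0$.

In both cases,
$$k\log(ep/k)\le C\nu. \tag{S1}$$
In Case M this holds because $n_\omega\ge k(p/k)^{1-\theta_0}$. In Case W it holds because $k\log(a/k)\le Cn_1$. By (A2), we also have $\|h\|_2\le C\|h\|_\Sigma$. Fix the integer $r=\max\{d,\lceil\alpha\rceil\}$.

For $x\sim\mathcal N(0,\Sigma)$, let $\mathrm w(\mathcal K)=\mathbb E\sup_{h\in\mathcal K}\langle x,h\rangle$. We use four standard facts.

**(G1)** If $\mathcal K$ lies in the unit ball of $\|\cdot\|_\Sigma$, then $\sup_{\mathcal K}\langle x,h\rangle\le \mathrm w(\mathcal K)+\tau$ with probability at least $1-e^{-\tau^2/2}$.

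**(G2)** If $\mathcal K$ lies in the unit sphere of $\|\cdot\|_\Sigma$, then with probability at least $1-2e^{-\tau^2/2}$, all $h\in\mathcal K$ satisfy
$$\sqrt{n-1}-\mathrm w(\mathcal K)-\tau\le\|Xh\|_2\le\sqrt n+\mathrm w(\mathcal K)+\tau$$
(Gordon, 1988).

**(G3)** Consider a standard Gaussian matrix with dimensions $e_1\le e_2$. With probability at least $1-2e^{-\tau^2/2}$, its $e_1$ singular values are within $\sqrt{e_1}+\tau$ of $\sqrt{e_2}$ (Davidson and Szarek, 2001).

**(G4)** Let $G$ be an $n\times e$ standard Gaussian matrix with $e\ge2n$. With probability at least $1-\exp(-cn)$, every $y\in\mathbb R^n$ equals $G\zeta$ for some $\zeta$ with
$$\|\zeta\|_1\le C\|y\|_2\big/\sqrt{1+\log (e/n)} .$$
Here $e$ denotes the number of columns. This is the $\ell_1$-quotient property (Foucart and Rauhut, 2013, Chapter 11).

## S1.1 Lemma 1

For $\eta^*\in\mathcal B(a,k)$ with support $T$, define
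$$U(h)=\omega_0\|h_{T^c}\|_1+\omega_1\|Dh\|_1 .$$
The first lemma shows that smoothness of $\eta^*$ makes its sign pattern regular. For correlated predictors, the linear part of the sparsity penalty then has size $\sqrt k$ rather than $\sqrt a$.

**Lemma 1.** *Let $\chi=\operatorname{sign}(\eta^*)$, extended by zero. At most $Ck$ axis-parallel lines meet $T$, and $\chi$ changes across at most $Ck$ edges of $\mathbb Z^q$. In Cases M and W, every $h$ satisfies*
$$J_\omega(\eta^*+h)-J_\omega(\eta^*)\ge U(h)-C_1\sqrt k\,\|h\|_\Sigma. \tag{S2}$$

*Proof.* A line carrying $j$ nonzero differences can be cut into at most $j+1$ intervals, on each of which $\eta^*$ is a polynomial of degree less than $d$. So $\chi$ changes at most $C(j+1)$ times on that line.

If $j=0$ and the line meets $T$, it contains at least $m-d+1\ge m/2$ points of $T$. In each direction there are at most $2a/m\le2a^{1-1/q}\le2k$ such lines. This proves both counts.

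Consider Case M, where $\alpha>1/2$. Translating $\chi$ by $2^j$ steps along an axis changes at most $Ck2^j$ entries. By Parseval's identity,
$$\int|\hat\chi(\xi)|^2\sum_{i=1}^q\big|\exp(\mathrm i2^j\xi_i)-1\big|^2\,d\xi\le Ck2^j .$$
On the shell $\pi2^{-j-1}<|\xi|_\infty\le\pi2^{-j}$, the inner sum is at least $2$. Summing over shells gives
$$\|\chi\|_{(\alpha)}^2\le Cm^{-2\alpha}a+Ck\sum_{j\ge0}2^{j(1-2\alpha)}\le Ck.$$
By Cauchy–Schwarz, $\omega_0|\langle\chi,h\rangle|\le C\sqrt k\|h\|_\Sigma$. In Case W the same bound holds, because $\omega_0\|\chi\|_2\le\sqrt k$.

Finally,
$$\|\eta^*+h\|_1-\|\eta^*\|_1\ge\langle\chi,h\rangle+\|h_{T^c}\|_1,$$
$$\|D(\eta^*+h)\|_1-\|D\eta^*\|_1\ge\|Dh\|_1-2\sqrt k\,\|Dh\|_2 .$$
Since $\|Dh\|_2\le C\|h\|_\Sigma$, (S2) follows. $\square$

## S1.2 Lemma 2

We use a discrete form of the piecewise polynomial decomposition of Alpert (1993). The degree of a polynomial always means its degree in each variable.

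Let $\bar j=\lceil\log_2m\rceil$. For $0\le j\le\bar j$, cut each axis at the points $\lfloor im2^{j-\bar j}\rfloor$, $i=0,1,\dots$. This gives nested partitions of $\mathcal I$ into *cells* of level $j$ and *scale* $\ell=2^j$. The nonempty cells of level $0$ are single pixels. For $j\ge1$, all sides of a cell lie in $[\ell/2,\ell]$.

Let $V_j$ be the space of images that are polynomials of degree less than $r$ on each cell of level $j$. Then $V_{j-1}\ominus V_j$ is an orthogonal sum of spaces $W_Q$, supported on the cells $Q$ of level $j$, with $\dim W_Q\le(2r)^q$. Write
$$h=h_\circ+\sum_Qh_Q,\qquad h_\circ\in V_{\bar j},\quad h_Q\in W_Q.$$
A subscript $Q$ on a norm restricts it to the pixels or stencils contained in $Q$.

**Lemma 2.** *(a) Let $Q$ be any box with sides at most $\ell$, let $1\le e\le r$, and let $s\in\{1,2\}$. Then*
$$\inf_{\deg P<e}\|h-P\|_{s,Q}\le C\ell^e\sum_i\|D_i^eh\|_{s,Q}.$$

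*(b) For a cell $Q$ of scale $\ell$,*
$$\|h_Q\|_2\le C\ell^{-q/2}\min\{\|h\|_{1,Q},\ \ell^d\|Dh\|_{1,Q}\}.$$

*(c) If $f\perp V_j$, then $\|f\|_\Sigma\le C2^{j\alpha}\|f\|_2$.*

*Proof.* A polynomial of degree less than $r$ on $l$ consecutive integers satisfies
$$\|P\|_\infty\le Cl^{-1/2}\|P\|_2. \tag{S3}$$
This is trivial for bounded $l$. For large $l$, it follows by comparing Riemann sums with integrals on a finite-dimensional space. The inequality tensorizes. It also shows that the orthogonal projection $\pi$ onto polynomials of degree less than $e$ is bounded on $\ell_1$.

(a) In one dimension, subtract the polynomial that interpolates the first $e$ values of $h$. Up to sign, the remainder is an $e$-fold cumulative sum of $D^eh$. Hence $\|(I-\pi)h\|_s\le C\ell^e\|D^eh\|_s$. In $q$ dimensions, use
$$I-\pi_1\cdots\pi_q=\sum_i\pi_1\cdots\pi_{i-1}(I-\pi_i).$$

(b) If $\deg P<d$, then $\|h_Q\|_2^2=\langle h_Q,h-P\rangle$. Applying (S3) on the children of $Q$ gives $\|h_Q\|_\infty\le C\ell^{-q/2}\|h_Q\|_2$. Now take $P=0$, or use (a).

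(c) For $g\in\ell_2(\mathbb Z^q)$, apply (a) with $e=r$ and $s=2$ on each cell of level $j$. This gives $|\langle f,g\rangle|\le C2^{jr}\|f\|_2\|g\|_{(r)}$. By duality, $\|f\|_{(-r)}\le C2^{jr}\|f\|_2$. Hölder's inequality gives
$$\|f\|_{(-\alpha)}\le\|f\|_{(-r)}^{\alpha/r}\,\|f\|_2^{1-\alpha/r},$$
and (A2) completes the proof. $\square$

## S1.3 Lemma 3

**Lemma 3.** *In Cases M and W, the set $\mathcal K_T=\{h:\|h\|_\Sigma\le1,\ U(h)\le\sqrt k\}$ satisfies $\mathrm w(\mathcal K_T)\le C\sqrt\nu$.*

*Proof.* For a cell $Q$ of scale $\ell$, put $c_Q=\ell^\alpha\|h_Q\|_2$. We shall divide the cells, independently of $h$, into a family $\mathcal F$ of *free* cells and groups $\mathcal G$. Each group lies in a single level. For each group we shall find $B_{\mathcal G}$ and $s_{\mathcal G}>0$ such that $\sum_{Q\in\mathcal G}c_Q\le B_{\mathcal G}$ on $\mathcal K_T$, and
$$|\mathcal F|+\sum_{\mathcal G}s_{\mathcal G}\Lambda_{\mathcal G}\le C\nu,\qquad \sum_{\mathcal G}\frac{B_{\mathcal G}}{\sqrt{s_{\mathcal G}}}\le C,\qquad\text{where }\Lambda_{\mathcal G}=\log\Big(3+\frac{|\mathcal G|}{s_{\mathcal G}}\Big). \tag{S4}$$

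*Step 1: (S4) suffices.* Given $h\in\mathcal K_T$, form $h'$ from $h_\circ$, the free components, and the $\lfloor s_{\mathcal G}\rfloor$ components with largest $c_Q$ in each group. If a group has fewer members, take all of them. Put $h''=h-h'$.

The components of $h''$ in $\mathcal G$ satisfy $c_Q\le B_{\mathcal G}/s_{\mathcal G}$. So their $c_Q^2$ sum to at most $B_{\mathcal G}^2/s_{\mathcal G}$. Lemma 2(c) and (S4) give $\|h''\|_\Sigma\le C$, and hence $\|h'\|_\Sigma\le C$.

A group has at most $\exp(2s_{\mathcal G}\Lambda_{\mathcal G})$ subsets of size at most $s_{\mathcal G}$. Thus $h'$ lies in one of at most $\exp(C\nu)$ fixed subspaces, each of dimension at most $C\nu$. By (G1) and a union bound,
$$\mathbb E\sup_{h\in\mathcal K_T}\langle x,h'\rangle\le C\sqrt\nu.$$

Let $Z_Q$ be $\ell^{-\alpha}$ times the Euclidean norm of the projection of $x$ onto $W_Q$. By Lemma 2(c), $\mathbb P(Z_Q>\tau)\le C\exp(-c\tau^2)$. For any $\tau>0$, the contribution of $\mathcal G$ to $\langle x,h''\rangle$ is at most
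$$B_{\mathcal G}\tau+\frac{B_{\mathcal G}}{s_{\mathcal G}}\sum_{Q\in\mathcal G}(Z_Q-\tau)_+ .$$
With $\tau=C\sqrt{\Lambda_{\mathcal G}}$, this has mean at most $CB_{\mathcal G}\sqrt{\Lambda_{\mathcal G}}$. By (S4),
$$\sum_{\mathcal G}B_{\mathcal G}\sqrt{\Lambda_{\mathcal G}}=\sum_{\mathcal G}\frac{B_{\mathcal G}}{\sqrt{s_{\mathcal G}}}\sqrt{s_{\mathcal G}\Lambda_{\mathcal G}}\le C\sqrt\nu .$$

*Step 2: an allocation rule.* Suppose a family of cells has at most $CV\ell^{-q}$ members at each scale $\ell$. Suppose also that their $c_Q$ sum to at most $C\sqrt K\,\ell^{\gamma-q/2}$, where $\epsilon=\gamma-q/2>0$. Put
$$\ell_*=(V/K)^{1/(2\gamma)},\qquad \nu'=V\ell_*^{-q}=K^{q/(2\gamma)}V^{1-q/(2\gamma)}.$$
Declare the cells with $\ell\ge\ell_*$ free. There are at most $C\nu'$ of them.

Each remaining scale $\ell=t\ell_*$, with $t<1$, forms a group. For it, take $B_{\mathcal G}=C\sqrt{\nu'}\,t^\epsilon$ and $s_{\mathcal G}=\nu't^\epsilon$. Then $\Lambda_{\mathcal G}\le C(1+|\log t|)$. Since $t$ runs over a geometric sequence, the family contributes at most $C\nu'$ to the first bound in (S4), and at most $C$ to the second.

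*Step 3: Case M.* There are three kinds of cell.

- *Cells contained in $T$.* By Lemma 2(b), Step 2 applies with $(V,K,\gamma)=(a,\ k/\omega_1^2,\ \alpha+d)$. Alternatively, all these cells can be declared free, as there are at most $Ca$ of them. The better choice costs the first term of (4).
- *Cells disjoint from $T$.* Step 2 applies with $(p,\ k/\omega_0^2,\ \alpha)$, and also with $(p,\ k/\omega_1^2,\ \alpha+d)$. The better choice costs the second term of (4).
- *All other cells.* Each contains an edge across which $\chi$ changes. By Lemma 1, their number is at most $C\sum_j\min\{k,p2^{-jq}\}\le Ck\log(ep/k)$. Declare them free and use (S1).

*Step 4: Case W.* On $\mathcal K_T$ we have $\|h\|_1\le2\sqrt a$ and $\|Dh\|_1\le\sqrt k$. Put $\ell_*=(a/k)^{1/(2d)}$, so that $n_1=a\ell_*^{-q}$. Let each whole level be a group.

For $\ell=t\ell_*$, put $f(t)=\min\{t^{-q/2},t^{d-q/2}\}$. Lemma 2(b) allows $B_{\mathcal G}=C\sqrt{n_1}f(t)$. Take $s_{\mathcal G}=n_1f(t)$. Then
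$$\Lambda_{\mathcal G}\le C\big(\log(ep/a)+|\log t|\big).$$
Since $2d>q$, $f$ decays geometrically in both directions along the dyadic scales, and (S4) follows. $\square$

## S1.4 Proof of Theorems 1(a) and 3(a)

Let $C_2=2C_1+1$, and define the cone
$$\mathcal C_T=\{h:U(h)\le C_2\sqrt k\,\|h\|_\Sigma\}.$$
Its unit vectors lie in $C_2\mathcal K_T$.

A finite set is determined by its edge boundary. By Lemma 1 and (S1), at most $\exp(C\nu)$ supports $T$ therefore occur in $\mathcal B(a,k)$. Apply Lemma 3, (G2) with $\tau=\sqrt n/8$, and a union bound. If $n\ge C\nu$, then with high probability
$$\tfrac12\|h\|_\Sigma\le\|Xh\|_n\le2\|h\|_\Sigma\qquad\text{for all such }T\text{ and all }h\in\mathcal C_T. \tag{S5}$$

Let $\hat\eta$ solve (2), with $\eta^*$ feasible, and put $h=\hat\eta-\eta^*$. By (S2), $h\in\mathcal C_T$. In the noiseless problem $Xh=0$, so $h=0$. In general,
$$\|Xh\|_n^2\le2\lambda N_{\max}\|h\|_1,\qquad \|h\|_1\le\sqrt a\,\|h\|_2+U(h)/\omega_0 .$$
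Together with (S5), this gives (5).

For (6), note that $X^\top z=\|z\|_2\,x$ with $x\sim\mathcal N(0,\Sigma)$. With high probability $\|z\|_2\le2\sqrt n$. By (G1) and a union bound, with high probability $\sup_{\mathcal K_T}\langle x,h\rangle\le C\sqrt\nu$ for all $T$. By homogeneity, all $h$ then satisfy
$$\frac\sigma n\langle z,Xh\rangle\le C_3\sigma\sqrt{\nu/n}\,\big(\|h\|_\Sigma+U(h)/\sqrt k\big).$$
Take $C_0=2C_3$. Comparing the objective (3) at $\hat\eta$ and at $\eta^*$, and using (S2), we obtain
$$\|Xh\|_n^2+\lambda U(h)\le C_2\lambda\sqrt k\,\|h\|_\Sigma .$$
Thus $h\in\mathcal C_T$, and (S5) gives $\mathcal E(\hat\eta)\le C\lambda\sqrt k$. This is (6). $\square$

## S1.5 Lemma 4

We now construct the hard images. Oscillating clusters also drive the one-dimensional lower bound of Cai and Xu (2015). Here we give them vanishing moments, so that correlated predictors respond to them only weakly.

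Choose three cubes $G_1,G_2,G_3\subset\mathcal I$ of side $\lfloor m/8\rfloor$, at $\ell_\infty$ distance more than $2b$ from one another and from the border. This is possible because $p\ge k_0$.

Let $\varphi$ be the stencil of the $r$th difference along the first axis, so that $|\hat\varphi(\xi)|\le|\xi|^r$. Let $v$ be a sum of $k'=\lfloor ck\rfloor$ translates of $\varphi$ and $k'$ translates of $-\varphi$. Place their supports in $G_1$, at mutual distance more than $b$. Since $r\ge\alpha$, Parseval's identity gives
$$\|v\|_\Sigma\le C\sqrt k. \tag{S6}$$

Let $H\subset G_2$ be a cube of side $\lfloor ca^{1/q}\rfloor$. For small $c$ and large $k_0$, assumption (A3) implies that
$$\eta^*=v+P\,\mathbf 1_H\in\mathcal B(a,k)\qquad\text{whenever }\deg P<d. \tag{S7}$$

**Lemma 4.** *Let $G\subset\mathcal I$ be a cube, and let $\ell\ge1$ satisfy $|G|\ell^{-q}\ge C$. There is a space $E(G,\ell)$ of dimension comparable to $|G|\ell^{-q}$, whose members are supported at distance more than $b$ from $G^c$. Every $u\in E(G,\ell)$ satisfies*
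$$\|u\|_1\le C|G|^{1/2}\ell^{-\alpha}\|u\|_\Sigma,\qquad \|Du\|_1\le C|G|^{1/2}\ell^{-\alpha-d}\|u\|_\Sigma .$$

*Proof.* Fix a smooth $\psi$ supported in $(-1,1)^q$ and equal to $1$ on $[-1/2,1/2]^q$. Take the translates of $\psi(\cdot/\ell)$ on a lattice of spacing $2\lceil\ell\rceil+2b$ that lie far enough inside $G$. Let $E(G,\ell)$ be their span.

No stencil meets two of these bumps. Hence $\|D_i^eu\|_2\le C\ell^{-e}\|u\|_2$ for $e\in\{1,d\}$. The case $e=1$ shows that $m^{-2}+|\xi|^2$ has mean at most $C\ell^{-2}$ under the probability density proportional to $|\hat u|^2$. Jensen's inequality and (A2) then give $\|u\|_\Sigma\ge c\ell^\alpha\|u\|_2$. Both claims follow by Cauchy–Schwarz. $\square$

## S1.6 Lemma 5

Call a subspace $E$ an *obstruction of size $\nu$* for $J_1,\dots,J_M$ at $\eta^*$ if the following hold.

- Its members vanish within distance $b$ of the border.
- $c\nu\le\dim E\le\nu$.
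- The directional derivatives satisfy
$$J_i'(\eta^*;u-v)<0\qquad\text{for all }i\text{ and all }u\in E\text{ with }\|u\|_\Sigma\le c_1\sqrt k. \tag{S8}$$

Here $c_1$ is a constant of the usual kind. The border terms $J_\partial$ do not change along these directions.

**Lemma 5.** *If there is an obstruction of size $\nu$, then both conclusions of Theorem 2 hold at $\eta^*$, with $\nu$ in place of $n_*$.*

*Proof.* Put $e=\dim E$. In a basis of $E$ that is orthonormal for $\|\cdot\|_\Sigma$, the restriction of $X$ to $E$ is a standard Gaussian matrix. Let $\delta>0$ be a small constant.

(a) Suppose $n\le\delta^2e$. By (G3), with high probability this matrix is onto, and its least singular value is at least $(1-2\delta)\sqrt e$. Also with high probability, $\|Xv\|_2\le2\delta\sqrt e\,\|v\|_\Sigma$.

So $Xu=Xv$ for some $u\in E$ with
$$\|u\|_\Sigma\le\frac{2\delta}{1-2\delta}\|v\|_\Sigma\le c_1\sqrt k,$$
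where we used (S6). By (S8), $\eta=\eta^*+t(u-v)$ has the required properties for small $t>0$.

(b) Suppose $n\ge\nu$, and write $X^\top z=\|z\|_2\,x$. With high probability, all of the following hold:

- $\|z\|_2\ge\sqrt n/2$;
- some $u_0\in E$ with $\|u_0\|_\Sigma=1$ has $\langle x,u_0\rangle\ge\sqrt e/2$;
- $|\langle x,v\rangle|\le\delta\sqrt e\,\|v\|_\Sigma$;
- $\|Xg\|_2\le C\sqrt n\,\|g\|_\Sigma$ for all $g\in E+\mathbb Rv$.

For $g=c_1\sqrt k\,u_0-v$ and small $\delta$, we obtain
$$\langle z,Xg\rangle\ge c\sqrt{nk\nu},\qquad \|Xg\|_2\le C\sqrt{nk}. \tag{S9}$$

By (S8), there is a $t_0>0$ with $J_i(\eta^*+t_0g)<J_i(\eta^*)$ for all $i$. By continuity, this remains true with $\eta^*$ replaced by any $\eta$ in a neighborhood $O$ of $\eta^*$. By convexity along $g$, we get $J_i(\eta+tg)\le J_i(\eta)$ for all $\eta\in O$ and $0\le t\le t_0$.

Let $\hat\eta$ be a minimizer. If $\hat\eta\notin O$, then $\|\hat\eta-\eta^*\|_\Sigma$ is bounded below independently of $\sigma$ and the $\lambda_i$. The claim then holds for small $\sigma$.

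If $\hat\eta\in O$, optimality in the direction $g$ forces $\langle y-X\hat\eta,Xg\rangle\le0$. That is,
$$\langle X(\hat\eta-\eta^*),Xg\rangle\ge\sigma\langle z,Xg\rangle.$$
By (S9), $\|X(\hat\eta-\eta^*)\|_2\ge c\sigma\sqrt\nu$. $\square$

The link between descent directions and small-noise error in part (b) is familiar from denoising (Oymak and Hassibi, 2016).

## S1.7 Proof of Theorem 1(b)

Take $P=1$ in (S7). Since $\max(\omega_0,\omega_1)=1$, we have $J_\omega(v)\ge ck$. Define
$$\ell_1=\max\Big\{1,\ \Big(\frac{\omega_1^2a}k\Big)^{\frac1{2(\alpha+d)}}\Big\},\qquad \ell_2=\max\Big\{\Big(\frac{\omega_0^2p}k\Big)^{\frac1{2\alpha}},\ \Big(\frac{\omega_1^2p}k\Big)^{\frac1{2(\alpha+d)}}\Big\}.$$
Both are at least $1$. The two terms of (4) are $a\ell_1^{-q}$ and $p\ell_2^{-q}$. Each is at least $k\ge k_0$, so Lemma 4 applies.

If $u\in E(H,\ell_1)$ has sum zero, then
$$J_\omega'(\eta^*;u-v)=-J_\omega(v)+\omega_1\|Du\|_1 .$$
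If $u\in E(G_3,\ell_2)$, then
$$J_\omega'(\eta^*;u-v)=-J_\omega(v)+J_\omega(u).$$
By Lemma 4, both derivatives are at most $-ck+C\sqrt k\,\|u\|_\Sigma$. The larger of the two spaces therefore contains an obstruction of size $n_\omega$. Lemma 5 completes the proof. $\square$

## S1.8 Lemma 6

The next lemma compares an arbitrary local convex penalty with the GDS penalty. Its key point is that a convex function is differentiable almost everywhere. At a generic polynomial, a local penalty is therefore linear to first order in polynomial directions.

**Lemma 6.** *Let $J$ be a local convex penalty. There is a $\Gamma>0$ with the following property. For Lebesgue-almost every sufficiently small $P$ in (S7), there is a linear functional $F$ such that, for all $\ell$ allowed in Lemma 4,*
$$J'(\eta^*;u-v)\le\Gamma\big(-k'+C\|u\|_1\big),\qquad u\in E(G_3,\ell), \tag{S10}$$
$$J'(\eta^*;u-v)\le\Gamma\big(-k'+C\|Du\|_1\big)+F(u),\qquad u\in E(H,\ell). \tag{S11}$$
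*The constant $C$ does not depend on $\rho$.*

*Proof.* Write $h_t=h|_{t+B}$, and set
$$\Gamma=\sum_{t\in\mathbb Z^q}\big[\rho(\varphi_t)+\rho(-\varphi_t)\big].$$

The patches $\varphi_t$ span $\mathbb R^B$. Indeed, a vector orthogonal to all of them has zero cross-correlation with $\varphi$, whereas a product of two nonzero trigonometric polynomials is nonzero.

The convex hull of the $\pm\varphi_t$ therefore contains a ball of radius $2c_2$ about $0$, with $c_2$ independent of $\rho$. On this ball, $0\le\rho\le\Gamma$. In particular, $\Gamma>0$. By convexity,
$$\rho'(f;g)\le(\Gamma/c_2)\|g\|_2\qquad\text{whenever }\|f\|_2\le c_2. \tag{S12}$$

A patch that meets the support of $v$ meets only one translate of $\pm\varphi$, and does not meet $G_2\cup G_3$. Convexity gives $\rho'(f;-f)\le-\rho(f)$. These patches therefore contribute at most $-k'\Gamma$ to the derivative.

If $u\in E(G_3,\ell)$, then $\eta^*$ vanishes on every patch meeting the support of $u$. Summing (S12) over those patches gives (S10).

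For (S11), take $P$ so small that $\|P_t\|_2\le c_2$ for all patches in $H$. Consider the finitely many convex functions $P\mapsto\rho(P_t)$ on the space of polynomials of degree less than $d$. At almost every $P$ they are all differentiable. For such a $P$, the sublinear function $\rho'(P_t;\cdot)$ is linear on the space of polynomial patches. Let $\pi$ be the orthogonal projection onto that space.

If $u\in E(H,\ell)$, every patch meeting its support lies in $H$. Sublinearity, (S12) and Lemma 2(a) give
$$\rho'(P_t;u_t)\le\rho'(P_t;\pi u_t)+\frac{\Gamma}{c_2}\|u_t-\pi u_t\|_2\le\rho'(P_t;\pi u_t)+C\Gamma\|Du\|_{1,t+B}.$$
Summing over patches proves (S11), with $F(u)=\sum_{t+B\subset H}\rho'(P_t;\pi u_t)$. $\square$

## S1.9 Proof of Theorems 2 and 3(c)

Choose one $P$ for which Lemma 6 holds for all of $J_1,\dots,J_M$, with functionals $F_1,\dots,F_M$. Put
$$\ell_1=(a/k)^{1/(2\alpha+2d)},\qquad \ell_2=(p/k)^{1/(2\alpha)}.$$

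By Lemma 4, $\|u\|_1\le C\sqrt k\|u\|_\Sigma$ on $E(G_3,\ell_2)$. Thus (S10) gives (S8) on a space of dimension at least $ck^{\theta_0}p^{1-\theta_0}$.

Similarly, $\|Du\|_1\le C\sqrt k\|u\|_\Sigma$ on $E(H,\ell_1)$. Thus (S11) gives (S8) on
$$E(H,\ell_1)\cap\bigcap_{i\le M}\ker F_i,$$
which has dimension at least $ck^{\theta_1}a^{1-\theta_1}-M$.

If $M$ is at most a small multiple of $n_*$, one of these spaces contains an obstruction of size $n_*$. Lemma 5 proves Theorem 2.

The construction inside $H$ also applies when $\alpha=0$ and $2d>q$, because then $a\ell_1^{-q}=n_1\ge k$. This proves Theorem 3(c). $\square$

## S1.10 Proof of Theorem 3(b)

Let $\eta^*=k^{-1/2}v+a^{-1/2}\mathbf 1_H$. Then
$$\|\eta^*\|_2\le C,\qquad \|\eta^*\|_1\ge c\sqrt a,\qquad \|D\eta^*\|_1\ge c\sqrt k .$$
Take $\ell=(a/k)^{1/(2d)}$. Let $\psi_1,\dots,\psi_R$ be the bumps spanning $E(G_3,\ell)$, normalized in $\ell_2$. They are orthonormal, and $R\ge cn_1p/a$. For $u=\sum_i\zeta_i\psi_i$,
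$$\|u\|_1\le C\sqrt{a/n_1}\,\|\zeta\|_1,\qquad \|Du\|_1\le C\sqrt{k/n_1}\,\|\zeta\|_1 .$$

Deleting observations preserves failure. So it suffices to treat $n=\lfloor\delta n_0\rfloor$ for a small constant $\delta$. Then $R/n\ge2\sqrt{p/a}$. With high probability $\|X\eta^*\|_2\le C\sqrt n$, and (G4) gives a $\zeta$ with $Xu=X\eta^*$ and
$$\|\zeta\|_1\le C\sqrt{n/\log(ep/a)}\le C\sqrt{\delta n_1}.$$
For small $\delta$, both $\|u\|_1<\|\eta^*\|_1$ and $\|Du\|_1<\|D\eta^*\|_1$. Hence $J_\omega(u)<J_\omega(\eta^*)$ for every $\omega$. $\square$

## S1.11 Proof of Proposition 1

Work on $\mathbb Z^q$. For $\ell=2^j$ with $0\le j\le\bar j$, let $g_\ell$ be the $(r+d)$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}^q$. Then
$$\|g_\ell\|_2\le\ell^{-q/2},\qquad |\hat g_\ell(\xi)|\le C(1+\ell|\xi|)^{-r-d},$$
and $|\hat g_\ell(\xi)|\ge c$ when $\ell|\xi|_\infty\le\pi$.

Use the filters $f=\ell^dD_i^dg_\ell$ for all axes and scales, together with $f=g_\ell$ at the largest scale. Writing $\ell_f$ for the scale of $f$, define
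$$\|A_{\rm ms}\eta\|_1=\sum_f\ell_f^{\alpha-q/2}\|f*\eta\|_1 .$$

By Lemma 1, the zero extension of $\eta^*$ has at most $Ck$ nonzero differences. So $f*\eta^*$ has at most $Ck\ell_f^q$ nonzero entries. The decay of $\hat g_\ell$ gives $\ell_f^\alpha\|f*h\|_2\le C\|h\|_\Sigma$. Hence any $h$ with $\|A_{\rm ms}(\eta^*+h)\|_1\le\|A_{\rm ms}\eta^*\|_1$ satisfies
$$\|A_{\rm ms}h\|_1\le C\sqrt k\,\log p\ \|h\|_\Sigma. \tag{S13}$$

For each $\xi$, consider the scale with $\pi/2<\ell|\xi|_\infty\le\pi$, or the largest scale if there is none. The filters at that scale show that
$$\sum_f\ell_f^{2\alpha}\,|\hat f(\xi)\hat g_{\ell_f}(\xi)|^2\ge c(m^{-2}+|\xi|^2)^{-\alpha}.$$
By the Sudakov–Fernique inequality, we may therefore bound Gaussian widths using the process
$$h\mapsto C\sum_f\ell_f^\alpha\langle W_f,\ g_{\ell_f}*f*h\rangle,$$
where the $W_f$ are independent white noises.

This process is at most $C\|A_{\rm ms}h\|_1$ times the largest absolute value of $Cp\log p$ Gaussian variables, each of variance at most one. So the unit vectors satisfying (S13) have width at most $C\sqrt k\log^{3/2}p$. By (G2), if $n\ge Ck\log^3p$, then with probability at least $1-2e^{-cn}$ none of them lies in $\ker X$. $\square$

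# REFERENCES

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 246–262.

Cai, J.-F. and Xu, W. (2015). Guarantees of total variation minimization for signal recovery. *Inf. Inference* 4, 328–353.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 805–849.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Genzel, M., März, M. and Seidel, R. (2022). Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. *Inf. Inference* 11. arXiv:2001.09952.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 84–106.

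James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37, 2083–2108.

Kang, J., Reich, B. J. and Staicu, A.-M. (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika* 105, 165–184.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *Proc. FOCS 2021*.

Liao, S., Sun, X., Hao, N. and Zhang, H. H. (2025). Interpretable scalar-on-image linear regression models via the generalized Dantzig selector. arXiv preprint.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* 26, 306–318.

Needell, D. and Ward, R. (2013). Near-optimal compressed sensing guarantees for total variation minimization. *IEEE Trans. Image Process.* 22, 3941–3949.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16, 965–1029.

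Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61, 2886–2908.

Sadhanala, V., Wang, Y.-X., Hu, A. J. and Tibshirani, R. J. (2021). Multivariate trend filtering for lattice data. arXiv:2112.14758.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. B* 67, 91–108.
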